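# A short proof of the uniform error bounds for smoothing splines

Claude

*Autonomous unpublished manuscript*

**Abstract:** An elementary proof is given of the theorem of Eggermont and LaRiccia (2006), which bounds the uniform error of a smoothing spline almost surely and uniformly in the smoothing parameter. The Euler equation of the spline is tested against the error multiplied by a slowly decaying weight. This controls bias and noise together and leaves two estimates on intervals of length comparable to the smoothing parameter. These follow from Doob's inequality and the binomial tail bound. Neither equivalent kernels nor empirical process theory are needed, and the bound is obtained for a wider range of the smoothing parameter.

## 1. Introduction

In this paper, we give a short, self-contained proof of the Main Theorem of Eggermont and LaRiccia [4] on the uniform error of smoothing splines of arbitrary order. We work with the spline itself and do not approximate it by another estimator.

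The data $(X_i,Y_i)$, $i=1,2,\dots$, are independent copies of a pair $(X,Y)$ with values in $[0,1]\times\mathbb R$. The function to be estimated is

$$f_o(x)=\mathbb E[\,Y\mid X=x\,]. \tag{1.1}$$

Write $W^{m,p}(a,b)$ for the Sobolev space of functions whose derivative of order $m-1$ is absolutely continuous and whose derivative of order $m$ lies in $L^p(a,b)$. For a fixed integer $m\ge1$, we suppose that

$$f_o\in W^{m,\infty}(0,1). \tag{1.2}$$

The design variable $X$ is to have a Lebesgue density $w$ with

$$0<w_1\le w(t)\le w_2<\infty,\qquad t\in[0,1]. \tag{1.3}$$

The noise $D=Y-f_o(X)$, with copies $D_i=Y_i-f_o(X_i)$, is to satisfy

$$\sup_{x\in[0,1]}\mathbb E[\,|D|^\kappa\mid X=x\,]<\infty\quad\text{for some }\kappa>2. \tag{1.4}$$

These are the assumptions of [4]. The smoothing spline $f^{nh}$ solves

$$\begin{aligned}&\text{minimize}\quad \frac1n\sum_{i=1}^n|f(X_i)-Y_i|^2+h^{2m}\int_0^1|f^{(m)}|^2\\ &\text{subject to}\quad f\in W^{m,2}(0,1).\end{aligned} \tag{1.5}$$

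It exists and is unique once there are $m$ distinct design points, see [17].

The usual approach to its local behavior goes through an equivalent kernel, see Silverman [15] and Nychka [10]. In [4], the error is split into a bias part and a variance part, and each is compared with the solution of a continuous spline problem. That argument rests on two substantial outside results: the Green's function estimates of [5], and the uniform-in-bandwidth theorems of Einmahl and Mason [6], which in turn use Talagrand's inequality and entropy bounds.

Later uniform error bounds for related estimators include those of Yang, Bhattacharya and Pati [19] for kernel ridge regression under conditions on the eigenfunctions, Xiao [18] for penalized splines, and Hou and Li [7] for a wavelet kernel with sub-Gaussian noise. Schmidt-Hieber and Zamolodtchikov [14] and Peng [11] bound least squares estimators by perturbing them locally. This is close in spirit to our argument, although for linear estimators the perturbations in [11] are kernel sections. As far as we know, none of these later papers gives the almost sure bound for (1.5), uniformly in $h$, under (1.4).

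To state the result, fix $\gamma>0$ and $2<\lambda<\min(\kappa,4)$, and let

$$\mathcal H_n(\gamma)=\Big[\gamma\Big(\frac{\log n}{n}\Big)^{1-2/\kappa},\ \frac12\Big],\qquad \mathcal G_n(\gamma)=\Big[\gamma\Big(\frac{\log n}{n}\Big)^{1-2/\lambda},\ \frac12\Big]. \tag{1.6}$$

Since $\lambda<\kappa$, we have $\mathcal G_n(\gamma)\subset\mathcal H_n(\gamma)$.

**Main Theorem.** *Suppose that (1.1)–(1.4) hold. There is a constant $c$, depending only on $m,w_1,w_2,\kappa,\gamma$ and the supremum in (1.4), such that almost surely, for all large $n$ and simultaneously for all $h\in\mathcal H_n(\gamma)$,*

$$\|f^{nh}-f_o\|_\infty\le c\,\Big\{h^m\|f_o^{(m)}\|_\infty+\sqrt{(nh)^{-1}\{\log(1/h)\vee\log\log n\}}\Big\}. \tag{1.7}$$

*In particular, almost surely,*

$$\limsup_{n\to\infty}\ \sup_{h\in\mathcal G_n(\gamma)}\frac{\|f^{nh}-f_o\|_\infty}{\sqrt{h^{2m}+(nh)^{-1}\{\log(1/h)\vee\log\log n\}}}<\infty. \tag{1.8}$$

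Statement (1.8) is the Main Theorem of [4]. The restriction $\lambda<4$ is needed there because a factor $h^{-1/2}$ is lost in passing from a global Hilbert norm to the uniform norm. Our norms are local, so this loss does not occur. Note also that if $h\le n^{-1/(2m+1)}$, then $h^{2m}\le(nh)^{-1}$ and the first term in (1.7) is negligible. The asymptotic bound is then free of $f_o$, as required for the confidence bands proposed in [4].

The proof consists of three lemmas. After a change of scale in Section 2, we bound the noise on a single cell in Section 3 and treat the design on a single cell in Section 4. A deterministic argument in Section 5 joins the cells, and Section 6 draws the conclusion. From probability theory we use only the inequalities of Jensen, Doob and Chernoff, the Borel–Cantelli lemma, and the strong law of large numbers.

## 2. The smoothing spline estimator

Below, $c$ denotes a constant of the kind described in the Main Theorem, whose value may change from line to line.

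For $h\in\mathcal H_n(\gamma)$, put $N=\lceil1/h\rceil$. Then $1\le Nh\le2$, and

$$2\le N\le\frac2\gamma\Big(\frac n{\log n}\Big)^{1-2/\kappa}. \tag{2.1}$$

For large $n$, this implies $N\le n$.

We stretch $[0,1]$ to $[0,N]$, and call the intervals $I=[a,a+1]$, $a=0,\dots,N-1$, the *cells*. Almost surely no $X_i$ is rational, so we may assume that each point $NX_i$ lies in exactly one cell. On a cell we use the norm

$$\|v\|_I=\Big\{\sum_{j=0}^m\int_I|v^{(j)}|^2\Big\}^{1/2},$$

for which

$$\max_I|v|\le\int_I|v|+\int_I|v'|\le\sqrt2\,\|v\|_I. \tag{2.2}$$

Let $\nu$ be the measure with mass $N/n$ at each of $NX_1,\dots,NX_n$, and define the random sums

$$\mathfrak S_I(v)=\frac Nn\sum_{i\le n:\ NX_i\in I}D_i\,v(NX_i). \tag{2.3}$$

The Euler equation of (1.5) states that for all $g\in W^{m,2}(0,1)$,

$$\frac1n\sum_{i=1}^n\{f^{nh}(X_i)-Y_i\}\,g(X_i)+h^{2m}\int_0^1(f^{nh})^{(m)}g^{(m)}=0.$$

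Introduce the rescaled error and the rescaled penalty parameter,

$$u(x)=(f^{nh}-f_o)(x/N),\qquad \beta=(Nh)^{2m}\in[1,4^m]. \tag{2.4}$$

Substituting $Y_i=f_o(X_i)+D_i$ and $g(t)=v(Nt)$, and multiplying by $N$, we obtain for all $v\in W^{m,2}(0,N)$,

$$\int uv\,d\nu+\beta\int_0^Nu^{(m)}v^{(m)}=\sum_I\Big\{\mathfrak S_I(v)-\beta N^{-m}\int_If_o^{(m)}(x/N)\,v^{(m)}(x)\,dx\Big\}. \tag{2.5}$$

Both $\nu$ and $\mathfrak S_I$ depend on $h$ only through the integer $N$. Uniformity in $h$ will therefore come from a union bound.

## 3. Random sums

In this section, we bound $\mathfrak S_I(v)$ for all $v$ at once. As in Lemma 2 of [4], an integral representation of $v$ reduces the problem to a one-parameter family of sums. Here only the $L^2$ norm in the parameter is needed, so Jensen's inequality takes the place of chaining. The use of the hyperbolic cosine of a Hilbert norm is familiar from Pinelis [12].

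To avoid truncating the noise, we use a variant of a device of Catoni [2], namely

$$\exp(x-|x|^\kappa)\le1+x+x^2,\qquad x\in\mathbb R. \tag{3.1}$$

For $|x|\le1$ this follows from $e^x\le1+x+x^2$. For $|x|>1$ the left side is at most $1$ and the right side is at least $1$.

**Lemma 1.** *Almost surely, for all large $n$, all $N$ satisfying (2.1), all cells $I$ and all $v\in W^{m,2}(I)$,*

$$|\mathfrak S_I(v)|\le c\,\sqrt{\frac{N\log(N\log n)}n}\ \|v\|_I.$$

*Proof.* Let $I=[a,a+1]$. For $s\in J=[a-1,a+1]$, put

$$Z_i(s)=D_i\,\mathbb 1(NX_i\in I,\ NX_i>s),\qquad S_n(s)=\sum_{i=1}^nZ_i(s),\qquad R_n=\Big\{\frac12\int_JS_n^2\Big\}^{1/2}.$$

Since $v(x)=v(a)+\int_a^xv'$, Cauchy–Schwarz and (2.2) give

$$|\mathfrak S_I(v)|=\frac Nn\,\Big|\,v(a)\int_{a-1}^aS_n+\int_a^{a+1}v'S_n\Big|\le c\,\frac Nn\,R_n\,\|v\|_I. \tag{3.2}$$

To bound $R_n$, we use the usual dyadic blocks $2^{k-1}<n\le2^k$. Set

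$$L=\log(Nk),\qquad\theta=(2^{-k}NL)^{1/2}.$$

The function $y\mapsto\cosh\sqrt y$ is convex on $[0,\infty)$, because its power series has positive coefficients. Jensen's inequality, followed by (3.1) with $x=\pm\theta Z_i(s)$, yields

$$\tfrac12e^{\theta R_n}\le\cosh(\theta R_n)\le\frac12\int_J\cosh(\theta S_n(s))\,ds\le M_n\exp\Big(\theta^\kappa\sum_{i=1}^n|D_i|^\kappa\Big), \tag{3.3}$$

where

$$M_n=\frac14\sum_{\pm}\int_J\ \prod_{i=1}^n\big\{1\pm\theta Z_i(s)+\theta^2Z_i(s)^2\big\}\,ds.$$

Fix $k$, $N$ and $I$, and hence $\theta$. We have $\mathbb E[Z_i(s)]=0$ and $\mathbb E[Z_i(s)^2]\le b/N$, where $b=w_2\sup_x\mathbb E[D^2\mid X=x]$. So the factors of each product are positive and independent, with means between $1$ and $1+b\theta^2/N$. It follows that $(M_n)_{n\ge1}$ is a positive submartingale with $\mathbb E[M_{2^k}]\le e^{bL}$. By Doob's maximal inequality,

$$\mathbb P\Big[\max_{n\le2^k}M_n>e^{(b+3)L}\Big]\le e^{-3L}=(Nk)^{-3}.$$

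The sum of these bounds over the $N$ cells, over $N\ge2$ and over $k\ge1$ is finite. By Borel–Cantelli, almost surely only finitely many triples $(k,N,I)$ are exceptional. Also, by the strong law, almost surely $\sum_{i\le n}|D_i|^\kappa\le cn$ for large $n$. Take logarithms in (3.3), and use $\log2\le L$ and $n\theta^2\le NL$. Then almost surely, for large $n$ and all $N$ and $I$,

$$\theta R_n\le(b+4)L+c\,n\theta^\kappa\le\big(b+4+c\,N\theta^{\kappa-2}\big)L. \tag{3.4}$$

Now let $N$ satisfy (2.1). For large $n$ we have $L\le2\log n$, so that

$$\theta^2\le\frac{2N\log n}n\le\frac4\gamma\Big(\frac{\log n}n\Big)^{2/\kappa}.$$

By (2.1) again, $N\theta^{\kappa-2}\le c$. Thus (3.4) gives $R_n\le cL/\theta\le c\sqrt{nL/N}$. Insert this into (3.2), and note that $L\le2\log(N\log n)$ for large $n$. $\square$

## 4. The design sums

For the design sums $\int_Iv^2\,d\nu$, a lower bound up to a constant factor is all that we need. It is a sampling inequality of a familiar type, cf. Ragozin [13] and Utreras [16].

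**Lemma 2.** *There is a constant $K$, depending only on $m$ and $w_1$, such that almost surely, for all large $n$, all $N$ satisfying (2.1), all cells $I$ and all $v\in W^{m,2}(I)$,*

$$\|v\|_I^2\le K\Big\{\int_Iv^2\,d\nu+\int_I|v^{(m)}|^2\Big\}. \tag{4.1}$$

*Proof.* Cut every cell into $2m$ closed pieces of equal length. The number of points $NX_1,\dots,NX_n$ in a given piece is binomial with mean $\mu\ge nw_1/(2mN)$. By Chernoff's bound, it falls below $\mu/2$ with probability at most $e^{-\mu/8}$. For large $n$, (2.1) gives $n/N\ge\frac\gamma2n^{2/\kappa}$, and there are at most $2mn^2$ pieces for all values of $N$ together. By Borel–Cantelli, almost surely for large $n$, every piece has $\nu$-measure at least $w_1/(4m)$.

Given $I$ and $v$, let $x_j$ minimize $|v|$ over the $2j$-th piece of $I$, for $j=1,\dots,m$. Let $p$ be the polynomial of degree less than $m$ that interpolates $v$ at these points. The points are at least $1/(2m)$ apart, so Lagrange's formula gives, with $c_m$ depending only on $m$,

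$$\|p\|_I^2\le c_m\sum_{j=1}^mv(x_j)^2\le c_m\,\frac{4m}{w_1}\int_Iv^2\,d\nu.$$

The remainder $r=v-p$ has $m$ distinct zeros. By Rolle's theorem, each $r^{(j)}$ with $j<m$ vanishes somewhere in $I$, whence $\int_I|r^{(j)}|^2\le\int_I|r^{(j+1)}|^2$. Since $r^{(m)}=v^{(m)}$, we get $\|r\|_I^2\le(m+1)\int_I|v^{(m)}|^2$. The triangle inequality now gives (4.1). $\square$

## 5. Weighted $L^2$ error bounds

The choice $v=u$ in (2.5) leads to the usual $L^2$ error bound, which controls the average of $\|u\|_I^2$ over all cells. To control one cell, we take $v=\rho u$, where the weight $\rho$ decays slowly away from that cell. Such weights are classical in decay estimates for elliptic equations, see Combes and Thomas [3] and Agmon [1], and in maximum norm estimates for finite elements, see Natterer [8] and Nitsche [9].

The method suits the spline problem because the data term becomes $\int\rho u^2\,d\nu$. This involves no derivative of $\rho$, so $\nu$ need not be compared with a continuous measure.

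**Lemma 3.** *Let $u\in W^{m,2}(0,N)$, $1\le\beta\le4^m$ and $A\ge0$. Suppose that (4.1) holds on every cell, and that*

$$\int uv\,d\nu+\beta\int_0^Nu^{(m)}v^{(m)}\le A\sum_I\|v\|_I\qquad\text{for all }v\in W^{m,2}(0,N). \tag{5.1}$$

*Then $\max_I\|u\|_I\le CA$, where $C$ depends only on $m$ and $K$.*

*Proof.* Fix a cell $I_0$ and a point $t\in I_0$. For $0<\delta\le1$, to be chosen below, let

$$\rho(x)=\frac1{\cosh(\delta(x-t))},\qquad\rho_I=\min_I\rho,\qquad E=\sum_I\rho_I\,\|u\|_I^2.$$

Since $|\rho'|\le\rho$, we have $\rho_I\le\rho\le e\rho_I$ on $I$. Moreover,

$$\rho_{I_0}\ge1/e,\qquad\sum_I\rho_I\le\int_{\mathbb R}\rho=\pi/\delta. \tag{5.2}$$

The derivative $\rho^{(j)}$ equals $\delta^j\rho$ times a fixed polynomial in $\tanh(\delta(x-t))$. Hence $|\rho^{(j)}|\le c_m\delta\rho$ for $1\le j\le m$, where $c_m$ again denotes constants depending only on $m$. By Leibniz' rule,

$$\|\rho u\|_I\le c_m\,\rho_I\|u\|_I,\qquad\|\rho u^{(m)}-(\rho u)^{(m)}\|_{L^2(I)}\le c_m\,\delta\,\rho_I\|u\|_I. \tag{5.3}$$

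Apply in turn (4.1), then (5.1) with $v=\rho u$, then (5.3), and finally Cauchy–Schwarz with (5.2):

$$\begin{aligned}E/K&\le\int\rho u^2\,d\nu+\beta\int_0^N\rho\,|u^{(m)}|^2\\ &\le A\sum_I\|\rho u\|_I+\beta\int_0^Nu^{(m)}\big\{\rho u^{(m)}-(\rho u)^{(m)}\big\}\\ &\le c_mA\sum_I\rho_I\|u\|_I+c_m\delta E\\ &\le c_mA\sqrt{\pi E/\delta}+c_m\delta E.\end{aligned}$$

With this last $c_m$, choose $\delta=\min\{1,1/(2c_mK)\}$. The term $c_m\delta E$ is then absorbed on the left, and $\sqrt E\le2c_mK\sqrt{\pi/\delta}\,A$. Since $\|u\|_{I_0}^2\le eE$ and $I_0$ was arbitrary, the lemma is proved. $\square$

## 6. Uniform error bounds

It remains to combine the three lemmas.

*Proof of the Main Theorem.* Almost surely, the conclusions of Lemmas 1 and 2 hold for all large $n$. Take such an $n$ and any $h\in\mathcal H_n(\gamma)$, and let $N$, $u$ and $\beta$ be as in Section 2. By (2.5), Lemma 1 and $\int_I|v^{(m)}|\le\|v\|_I$, condition (5.1) holds with

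$$A=c\,\sqrt{\frac{N\log(N\log n)}n}+4^mN^{-m}\|f_o^{(m)}\|_\infty.$$

Lemma 2 supplies (4.1). So (2.2) and Lemma 3 give

$$\|f^{nh}-f_o\|_\infty=\max_{[0,N]}|u|\le\sqrt2\,\max_I\|u\|_I\le cA.$$

Finally, $1/h\le N\le2/h\le h^{-2}$, so that $N^{-m}\le h^m$ and

$$\frac{N\log(N\log n)}n\le\frac{6\,\{\log(1/h)\vee\log\log n\}}{nh}.$$

This proves (1.7). Since $\mathcal G_n(\gamma)\subset\mathcal H_n(\gamma)$, it also proves (1.8). $\square$
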